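# A Short Proof of Corrected Convergence Theorems for Split Variational Inclusion and Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tang and Cho stated one weak and two strong convergence theorems for self-adaptive algorithms that solve a consistent split variational inclusion and equilibrium problem in Hilbert spaces. As printed, all three are false, because the weight $1-\beta_n$ of the equilibrium step may vanish too quickly. We add to each theorem one condition on this weight, which is automatic when $\limsup\beta_n<1$, and derive all three from a single descent inequality. The whole step size range $\varepsilon<\rho_n<4-\varepsilon$ is retained. For weak convergence the added condition is $\sum(1-\beta_n)=\infty$, and it is necessary. For strong convergence we require the weight of the anchor point to be $o(1-\beta_n)$. This is necessary whenever the quotient of the two weights has a limit.

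## 1. Introduction

Consider real Hilbert spaces $H_1,H_2$, a nonempty closed convex set $C\subset H_1$ and a monotone bifunction $\phi:C\times C\to\mathbb R$. The *equilibrium problem* of Blum and Oettli [1] asks for a point of

$$\mathrm{EP}(\phi)=\{x\in C:\phi(x,y)\ge0\text{ for all }y\in C\}.$$

Given maximal monotone operators $B_i$ on $H_i$ and a bounded linear operator $A:H_1\to H_2$, the *split variational inclusion problem* (see Moudafi [2] and Byrne et al. [3]) asks for a point of

$$\Omega=\{x\in H_1:0\in B_1x,\ 0\in B_2Ax\}.$$

For split feasibility problems, López et al. [4] introduced a step size that does not involve $\|A\|$. Moudafi and Thakur [5] adapted it to proximal mappings. Their rule uses a parameter $\rho_n$ and the halved squared residuals $f$ in $H_2$ and $g$ in $H_1$. Their convergence theorem assumes the iterate-dependent bound

$$\varepsilon\le\rho_n\le\frac{4f(x_n)}{f(x_n)+g(x_n)}-\varepsilon. \tag{1}$$

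Tang and Cho [6] used the same rule in three algorithms for finding a point of $\mathrm{EP}(\phi)\cap\Omega$, assuming only $\varepsilon<\rho_n<4-\varepsilon$. Their main results, Theorems 1–3 of [6], assert weak convergence of the first algorithm and strong convergence of the other two.

Two obstacles arise. First, the statements allow the relaxation parameter $\beta_n$ to tend to $1$ arbitrarily fast, and then they fail (Example 1). So they cannot be proved as printed. We prove their full conclusions under the hypotheses of [6] and the following additions, where $\alpha_n,\beta_n,\tau_n$ are the weights in Section 3.1.

| Result of [6] | Added condition | Is it necessary? |
|---|---|---|
| Theorem 1 | $\sum(1-\beta_n)=\infty$ | Yes |
| Theorem 2 | $\alpha_n/(1-\beta_n)\to0$ | Yes, if the quotient has a limit in $[0,\infty]$ |
| Theorem 3 | $\tau_n/(1-\beta_n)\to0$ | Yes, if the quotient has a limit in $[0,\infty]$ |

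Here "necessary" means necessary for the conclusion to hold for all problem data. Under the hypotheses of [6], each added condition follows from $\limsup\beta_n<1$.

Second, without (1) a step can move away from every solution (Example 2). The proofs in [6] assume that this cannot happen. The short arguments known for related methods, such as those of Cegielski et al. [7] and Sulaver [8], also rely on quasi-nonexpansive steps and so do not apply. We know of no earlier valid proof for the whole range of $\rho_n$.

Our argument rests on one observation: the possible loss in a step is less than the squared residual of $B_1$, and earlier steps have already gained that much. We record this gain by adding a term $h$ to the squared distance. The sum is convex, so a single descent inequality serves all three algorithms. We need no estimates of successive differences, no bounded variation assumptions, and no case distinction by Maingé's lemma [9], all of which are used in [6].

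The function $h$ is a variant of the regularized dual gap function of Yamashita and Fukushima [10] and is related to Fitzpatrick's function [11]. The uniqueness argument for weak cluster points is Opial's [12]. For strong convergence we use Xu's lemma [13], with the known device of moving the residual into its error term. This device appears, for instance, in Lemma 2.2 of [8]. That paper also has quotient conditions and scalar counterexamples like ours, for a different iteration whose step sizes are bounded in terms of $\|A\|$.

Section 2 lists the standard facts that we use. Section 3 contains the algorithms, the descent inequality and the convergence theorems. Section 4 gives the two counterexamples.

## 2. Preliminaries

We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence and $\mathrm{Fix}(P)$ for the fixed point set of $P$. The projection $z=P_Sv$ onto a nonempty closed convex set $S$ satisfies

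$$\langle v-z,x-z\rangle\le0\quad\text{for all }x\in S. \tag{2}$$

**Definition 1.** A mapping $P$ of a Hilbert space into itself is *firmly nonexpansive* if, for all $x,y$,

$$\langle Px-Py,(I-P)x-(I-P)y\rangle\ge0. \tag{3}$$

Such a mapping is nonexpansive, and its fixed point set is closed and convex. For $p\in\mathrm{Fix}(P)$, taking $y=p$ in (3) gives

$$\langle x-Px,x-p\rangle\ge\|x-Px\|^2,\qquad \|Px-p\|^2+\|x-Px\|^2\le\|x-p\|^2. \tag{4}$$

We make the usual assumptions on $\phi$. For all $x,y,z\in C$:

- **(A1)** $\phi(x,x)=0$;
- **(A2)** $\phi(x,y)+\phi(y,x)\le0$;
- **(A3)** $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$;
- **(A4)** $\phi(x,\cdot)$ is convex and lower semicontinuous.

The first lemma recalls the two resolvents from which the algorithms are built.

**Lemma 1.** *Let $\lambda,r>0$.*

1. (See [14], Chapter 23.) *If $B$ is maximal monotone, then $J^B_\lambda=(I+\lambda B)^{-1}$ is everywhere defined, single-valued and firmly nonexpansive, and $\mathrm{Fix}(J_\lambda^B)=B^{-1}(0)$.*
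2. (See [15], Lemma 2.12.) *Under (A1)–(A4), for each $x\in H_1$ there is exactly one point $z=T_rx\in C$ with $\phi(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is firmly nonexpansive, and $\mathrm{Fix}(T_r)=\mathrm{EP}(\phi)$.*

**Lemma 2** (demiclosedness). *If $P$ is firmly nonexpansive, $x_n\rightharpoonup x$ and $x_n-Px_n\to0$, then $Px=x$.*

**Proof.** Put $Q=I-P$. By (3), $\|Qx_n-Qx\|^2\le\langle Qx_n-Qx,x_n-x\rangle$. In the limit, $\|Qx\|^2\le0$. $\square$

**Lemma 3** (see [13]). *Let $s_n\ge0$, $t_n\in[0,1]$, $\sum t_n=\infty$ and $\limsup\zeta_n\le0$. If $s_{n+1}\le(1-t_n)s_n+t_n\zeta_n$ for all large $n$, then $s_n\to0$.*

**Proof.** For each $\eta>0$ we eventually have $(s_{n+1}-\eta)_+\le e^{-t_n}(s_n-\eta)_+$. Hence $\limsup s_n\le\eta$. $\square$

## 3. The Main Results

In this section the data are as in Section 1, $\phi$ satisfies (A1)–(A4), and the closed convex set

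$$S=\mathrm{EP}(\phi)\cap\Omega$$

is nonempty. Fix $\lambda,r,\varepsilon>0$ and sequences $\beta_n\in(0,1)$ and $\rho_n\in(\varepsilon,4-\varepsilon)$. Put

$$T=T_r,\qquad J=J_\lambda^{B_1},\qquad G=I-J,\qquad R=(I-J_\lambda^{B_2})A,\qquad F=A^*R.$$

Thus $\Omega=\{x:Gx=0,\ Rx=0\}$. In the notation of [6], $f(x)=\frac12\|Rx\|^2$ and $g(x)=\frac12\|Gx\|^2$.

### 3.1. Iterative Algorithms

The three algorithms of [6] start from an arbitrary $x_0\in H_1$ and share the following step:

$$
\begin{aligned}
y_n&=\beta_nx_n+(1-\beta_n)Tx_n, &
\gamma_n&=\frac{\rho_n}{2}\cdot\frac{\|Ry_n\|^2+\|Gy_n\|^2}{\|Fy_n\|^2+\|Gy_n\|^2},\\
w_n&=y_n-\gamma_nFy_n, &
u_n&=Jw_n.
\end{aligned} \tag{5}
$$

Here $\gamma_n=0$ if the denominator vanishes. The algorithms differ in the update, which uses weights $\alpha_n,\tau_n\in(0,1)$.

**Algorithm 1.** $\ x_{n+1}=\alpha_nx_n+(1-\alpha_n)u_n$.

**Algorithm 2.** $\ x_{n+1}=\alpha_nx_0+(1-\alpha_n)u_n$.

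**Algorithm 3.** $\ x_{n+1}=(1-\alpha_n-\tau_n)x_n+\alpha_nu_n$, where $\alpha_n+\tau_n\le1$.

The convergence theorems concern the infinite sequences, so we omit the stopping test.

### 3.2. A Descent Inequality

Put $\delta=\varepsilon/8$ and $\theta=1-\delta$. Since $\varepsilon<2$, we have $0<\delta<1/4$. For $x,q\in H_1$, define

$$h(x)=\sup_{y\in H_1}\big\{\theta^2\|Gy\|^2-\theta\|y-x\|^2\big\},\qquad V_q(x)=\|x-q\|^2+h(x). \tag{6}$$

**Lemma 4.** *Each $V_q$ is finite and convex. Moreover, for all $x,w\in H_1$,*

$$0\le h(x)\le\theta\|Gw\|^2+\delta^{-1}\|x-Jw\|^2. \tag{7}$$

**Proof.** The choice $y=x$ shows that $h(x)\ge0$. For any $y$, put $d=Jy-Jw$. By (3), $\langle Gy,d\rangle\ge\langle Gw,d\rangle$, so

$$\|y-Jw\|^2=\|Gy+d\|^2\ge\|Gy\|^2+2\langle Gw,d\rangle+\|d\|^2\ge\|Gy\|^2-\|Gw\|^2.$$

Since $\theta+\delta=1$, convexity of the squared norm now gives

$$\|Gy\|^2\le\|Gw\|^2+\theta^{-1}\|y-x\|^2+\delta^{-1}\|x-Jw\|^2.$$

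Multiplying by $\theta^2$ and using $\theta<1$, we obtain (7). Finally, $V_q$ is a supremum of functions of the form $\delta\|x\|^2+(\text{an affine function of }x)$, so it is convex. $\square$

The next two lemmas hold for any sequence $\{x_n\}$, with $y_n,\gamma_n,w_n,u_n$ given by (5). We abbreviate

$$a_n=\|Ry_n\|,\qquad b_n=1-\beta_n,\qquad c_n=\|Gy_n\|,\qquad e_n=\|x_n-Tx_n\|,$$

and collect the three residuals in

$$D_n=\gamma_na_n^2+c_n^2+b_ne_n^2.$$

**Lemma 5.** *For all $q\in\Omega$ and $p\in S$,*

$$V_q(u_n)\le\|w_n-q\|^2\le V_q(x_n)-\delta D_n+2b_ne_n\|p-q\|. \tag{8}$$

**Proof.** By (7), $h(u_n)\le\|Gw_n\|^2$. So the first inequality follows from (4) applied to $J$.

For the second inequality we drop the index $n$ and put $\kappa=\rho/4<1-2\delta$. Applying (4) to $J_\lambda^{B_2}$ gives

$$\langle Fy,y-q\rangle=\langle Ry,Ay-Aq\rangle\ge a^2. \tag{9}$$

In particular, $Fy=0$ implies $a=0$. Hence $\gamma(\|Fy\|^2+c^2)=2\kappa(a^2+c^2)$, even when the denominator in (5) vanishes. Multiplying by $\gamma$, we find

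$$\|w-y\|^2=2\kappa\gamma a^2+\gamma(2\kappa-\gamma)c^2\le2\kappa\gamma a^2+\kappa^2c^2. \tag{10}$$

We now have three inequalities:

$$
\begin{aligned}
\|w-q\|^2&\le\|y-q\|^2-2(1-\kappa)\gamma a^2+\kappa^2c^2,\\
\|y-q\|^2&\le\|x-q\|^2-(2-b)be^2+2be\|p-q\|,\\
0&\le h(x)-\theta^2c^2+\theta b^2e^2.
\end{aligned}
$$

The first follows from (9) and (10). The second follows by expanding $y=x-b(x-Tx)$, since (4) gives $\langle x-Tx,x-q\rangle\ge e^2-e\|p-q\|$. The third follows from the definition of $h$. Their sum is

$$\|w-q\|^2\le V_q(x)-2(1-\kappa)\gamma a^2-(\theta^2-\kappa^2)c^2-(2-b-\theta b)be^2+2be\|p-q\|.$$

This proves (8), because

$$2(1-\kappa)\ge\delta,\qquad\theta^2-\kappa^2\ge\delta(2-3\delta)\ge\delta,\qquad2-b-\theta b\ge1-\theta=\delta.\qquad\square$$

**Lemma 6.** *Suppose that $x_n\rightharpoonup x^*$ and $D_n\to0$ along a subsequence. Then $x^*\in\Omega$, and $u_n\rightharpoonup x^*$ along that subsequence. If also $e_n\to0$ along it, then $x^*\in S$.*

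**Proof.** All limits are taken along the subsequence. We have $\|y_n-x_n\|=b_ne_n\le\sqrt{D_n}$ and, by (10),

$$\|u_n-y_n\|\le\|Jw_n-Jy_n\|+c_n\le\sqrt{2D_n}+\sqrt{D_n}.$$

So $y_n\rightharpoonup x^*$, $u_n\rightharpoonup x^*$ and $Ay_n\rightharpoonup Ax^*$. If $a_n\ne0$, then $0<\|Fy_n\|\le\|A\|a_n$ by (9), and therefore $\gamma_n\ge\varepsilon/(2+2\|A\|^2)$. Thus $D_n\to0$ forces $a_n\to0$ and $c_n\to0$. It remains to apply Lemma 2 to $J$ and $J_\lambda^{B_2}$, and also to $T$ if $e_n\to0$. $\square$

### 3.3. Weak Convergence Analysis for Algorithm 1

**Theorem 1.** *Under the assumptions of this section, suppose that*

$$\limsup_{n\to\infty}\alpha_n<1,\qquad\sum_{n}(1-\beta_n)=\infty.$$

*Then the sequence $\{x_n\}$ of Algorithm 1 converges weakly to a point of $S$.*

**Proof.** Convexity of $V_q$ and (8) give, for $q\in\Omega$ and $p\in S$,

$$V_q(x_{n+1})\le V_q(x_n)-\delta(1-\alpha_n)D_n+2b_ne_n\|p-q\|. \tag{11}$$

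**Step 1.** Taking $q=p$ shows that $V_p(x_n)$ is nonincreasing, hence convergent, for each $p\in S$. It also shows that $\{x_n\}$ is bounded and $\sum D_n<\infty$. By Lemma 6, every weak cluster point lies in $\Omega$.

The function $V_q-V_p=\|\cdot-q\|^2-\|\cdot-p\|^2$ is continuous and affine, hence weakly continuous, and

$$(V_q-V_p)(p)=\|p-q\|^2,\qquad(V_q-V_p)(q)=-\|p-q\|^2. \tag{12}$$

For $p,q\in S$, the sequence $(V_q-V_p)(x_n)$ converges. So at most one weak cluster point lies in $S$.

If $\limsup\beta_n<1$, then $e_n\to0$. In that case every weak cluster point lies in $S$, and the proof is complete.

**Step 2.** In general, $\sum b_ne_n^2<\infty$ and $\sum b_n=\infty$ give $\liminf e_n=0$. By Lemma 6 and Step 1, there is exactly one weak cluster point $p\in S$, and $x_n\rightharpoonup p$ along every subsequence on which $e_n\to0$. Suppose that $q\ne p$ is another weak cluster point. Then $q\in\Omega$. Put $\ell=\lim V_p(x_n)$.

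By (12), $V_q(x_n)\to\ell+\|p-q\|^2$ along every subsequence on which $e_n\to0$. Hence there are $\eta>0$ and $N$ such that

$$n\ge N\ \text{ and }\ V_q(x_n)\le\ell\quad\Longrightarrow\quad e_n\ge\eta.$$

For such $n$ we have $b_ne_n\le D_n/\eta$. So (11) gives $V_q(x_{n+1})\le V_q(x_n)+KD_n$, where $K=2\|p-q\|/\eta$.

Again by (12), a subsequence of $V_q(x_n)$ tends to $\ell-\|p-q\|^2$. We may therefore choose $m\ge N$ with

$$V_q(x_m)+K\sum_{n\ge m}D_n\le\ell.$$

By induction, $V_q(x_n)\le\ell$, and hence $e_n\ge\eta$, for all $n\ge m$. This contradicts $\liminf e_n=0$. Thus $x_n\rightharpoonup p$. $\square$

**Remark 1.** The hypothesis $\alpha_n\to0$ of [6] implies $\limsup\alpha_n<1$. The bounded variation of $\{\alpha_n\}$ and $\{\beta_n\}$, also assumed there, is not needed.

### 3.4. Strong Convergence Analysis for Algorithms 2 and 3

Both algorithms are special cases of one iteration.

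**Theorem 2.** *Under the assumptions of this section, let $v\in H_1$, $\nu_n\in(0,1]$ and $\sigma_n\in(0,1)$, with*

$$\sum_n\nu_n\sigma_n=\infty,\qquad\frac{\sigma_n}{1-\beta_n}\to0.$$

*Define $\{x_n\}$ by (5) and*

$$v_n=(1-\sigma_n)u_n+\sigma_nv,\qquad x_{n+1}=(1-\nu_n)x_n+\nu_nv_n.$$

*Then $\{x_n\}$ and $\{y_n\}$ converge strongly to $z=P_Sv$.*

**Proof.** Write $V=V_z$, and use (8) with $p=q=z$. Since $V(u_n)\le V(x_n)$, convexity gives $V(x_{n+1})\le\max\{V(x_n),V(v)\}$. Hence $\{x_n\}$ and $\{u_n\}$ are bounded.

Since $\sigma_n\to0$, we may restrict attention to those $n$ for which $\theta\le1-\sigma_n$. Expanding the square, and applying (7) with $w=w_n$, we find a constant $M$ such that

$$
\begin{aligned}
\|v_n-z\|^2&\le(1-\sigma_n)\|u_n-z\|^2+2\sigma_n\langle v-z,u_n-z\rangle+M\sigma_n^2,\\
h(v_n)&\le(1-\sigma_n)\|Gw_n\|^2+M\sigma_n^2.
\end{aligned}
$$

By (4) and (8), $\|u_n-z\|^2+\|Gw_n\|^2\le V(x_n)-\delta D_n$. Adding the two lines therefore gives $V(v_n)\le(1-\sigma_n)V(x_n)+\sigma_n\zeta_n$, where

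$$\zeta_n=2\langle v-z,u_n-z\rangle+2M\sigma_n-\theta\delta\,\frac{D_n}{\sigma_n}.$$

By convexity,

$$V(x_{n+1})\le(1-\nu_n\sigma_n)V(x_n)+\nu_n\sigma_n\zeta_n. \tag{13}$$

We claim that $\limsup\zeta_n\le0$. Otherwise there are $\eta>0$ and a subsequence along which $\zeta_n\ge\eta$ and $x_n\rightharpoonup x^*$. As $\{u_n\}$ is bounded, $D_n=O(\sigma_n)$ along this subsequence. Hence $D_n\to0$ and $e_n^2\le D_n/b_n\to0$ along it. Lemma 6 gives $u_n\rightharpoonup x^*\in S$ along it as well. Then $\eta\le2\langle v-z,x^*-z\rangle$, contrary to (2).

Lemma 3 and (13) now give $V(x_n)\to0$. Finally, $\|y_n-z\|^2\le\|x_n-z\|^2\le V(x_n)$. $\square$

**Corollary 1.** *Under the assumptions of this section, the following hold.*

1. *If $\sum\alpha_n=\infty$ and $\alpha_n/(1-\beta_n)\to0$, then the sequence $\{x_n\}$ of Algorithm 2 converges strongly to $P_Sx_0$.*
2. *If $\inf\alpha_n>0$, $\sum\tau_n=\infty$ and $\tau_n/(1-\beta_n)\to0$, then the sequences $\{x_n\}$ and $\{y_n\}$ of Algorithm 3 converge strongly to $P_S0$, the point of $S$ with least norm.*

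**Proof.** For the first assertion take $v=x_0$, $\nu_n=1$ and $\sigma_n=\alpha_n$. For the second take $v=0$, $\nu_n=\alpha_n+\tau_n$ and $\sigma_n=\tau_n/\nu_n$. $\square$

**Remark 2.** These are the corrected Theorems 2 and 3 of [6], since the hypothesis $\inf(1-\alpha_n-\tau_n)\alpha_n>0$ made there implies $\inf\alpha_n>0$. Taking an arbitrary anchor $v$ in the first case gives Corollary 1 of [6], with the same correction.

## 4. Examples

**Example 1** (a condition on $\beta_n$ is needed). Let $H_1=H_2=\mathbb R$, $A=I$, $B_1=B_2=0$, $C=\{1\}$, $\phi=0$ and $x_0=0$. Then $S=\{1\}$, $T\equiv1$ and $u_n=y_n$. The error $\xi_n=1-x_n$ starts at $\xi_0=1$ and satisfies

$$
\xi_{n+1}=\begin{cases}
\big(1-(1-\alpha_n)b_n\big)\xi_n&\text{in Algorithm 1},\\
\alpha_n+(1-\alpha_n)(1-b_n)\xi_n&\text{in Algorithm 2},\\
\tau_n+(1-\tau_n-\alpha_nb_n)\xi_n&\text{in Algorithm 3}.
\end{cases}
$$

In each case $\xi_n>0$ for all $n$. In Algorithm 1, if $\sum b_n<\infty$, then $\xi_n$ tends to a positive infinite product, so $x_n\not\to1$.

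For the other two algorithms, let $t_n=\alpha_n$ and $t_n=\tau_n$, respectively, and suppose that $\liminf t_n/b_n>0$. Then $b_n\le Kt_n$ for some $K$, and

$$\xi_{n+1}-\xi_n\ge t_n-(t_n+b_n)\xi_n\ge t_n\big(1-(1+K)\xi_n\big).$$

If $\xi_n$ tended to $0$, it would be positive and eventually increasing, which is impossible. Again $x_n\not\to1$.

This proves the necessity claims of Section 1. For explicit parameters, take $\beta_n=1-2^{-n-1}$. In Algorithms 1 and 2 take $\alpha_n=1/(n+2)$. In Algorithm 3 take $\alpha_n=1/4$ and $\tau_n=1/(n+2)$. All printed hypotheses of Theorems 1–3 of [6] then hold, and all three conclusions fail.

**Example 2** (the distance to the solution can increase). Let $C=H_1=\mathbb R^2$, $H_2=\mathbb R$, $\phi=0$ and $A(s,t)=2t-s$. Let $B_1$ and $B_2$ be the normal cone operators of $\mathbb R\times\{0\}$ and $\{0\}$. Then

$$T=I,\qquad J(s,t)=(s,0),\qquad R=A,\qquad S=\{0\}.$$

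For $x_0=y_0=(3,2)$ and $\rho_0=3$, we compute

$$Ry_0=1,\quad Fy_0=(-1,2),\quad Gy_0=(0,2),\quad\gamma_0=\tfrac56,\quad u_0=\big(\tfrac{23}{6},0\big).$$

Thus $\|u_0\|^2=529/36>13=\|x_0\|^2$. For small $\alpha_0$, Algorithm 1 gives $\|x_1\|>\|x_0\|$, contrary to inequality (38) of [6]. In particular, the term $h$ cannot be dropped from Lemma 5.

## 5. Conclusions

The convergence theorems of Tang and Cho need a condition that keeps the equilibrium step active, and $\limsup\beta_n<1$ is enough for all three. They then follow, for the whole range $\varepsilon<\rho_n<4-\varepsilon$, from the convexity of $V_q$ and inequality (8). The weak convergence theorem is obtained for every parameter sequence for which its printed statement is true. The same holds for the strong convergence theorems when $\alpha_n/(1-\beta_n)$, respectively $\tau_n/(1-\beta_n)$, has a limit in $[0,\infty]$. We make no claim when this quotient has lower limit zero and positive upper limit.
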